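# Competition Among Strategic Arms: Regret in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner often gets its information from the arms themselves, each of which wants to be selected. How much regret must it suffer in the worst equilibrium? For $K$ arms, $T$ rounds and $d$-dimensional linear rewards, Kleine Buening, Saha, Dimitrakakis and Xu (2024) proved a bound of $\tilde O(dK^{5/2}\sqrt T)$ and conjectured that the right rate is $d\sqrt{KT}$. We approach this question through the market alignment argument of Collina, Goel, Roth, Ryu and Shi (2025), and find that the answer depends on what the arms know.

We prove three results. (1) When the context sequence is fixed in advance, the conjectured upper bound holds: every equilibrium of our mechanism has regret $\tilde O(\sqrt{KT})$. This follows from a more general theorem, which allows arbitrary lies and competes with any class of policies that all arms can compute. (2) When contexts are random and private, and arms cannot under-report, $\tilde O(K^{3/2}\sqrt T)$ is achievable, a factor of $K$ below the previous bound. (3) In that second setting the conjecture is false. If arms see past reports and contexts, every finite-precision mechanism has an exact Nash equilibrium with regret $\Omega(\min\{K\sqrt{T/\log T},T\})$, even for $d=2$.

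## 1 Introduction

A platform that routes customers to sellers, or queries to AI models, depends on the candidates to say how well they fit each request. Every candidate would like more traffic. The platform makes no payments and sees only a noisy outcome for the candidate it picks. Can competition among the candidates make up for their bias, whichever equilibrium they play?

Kleine Buening et al. (2024) formalized this as the *strategic linear contextual bandit*. Their mechanisms have regret $\tilde O(K^{5/2}\sqrt T)$ in every Nash equilibrium when the reward parameter is known, and $\tilde O(dK^{5/2}\sqrt T)$ when it is not. Both bounds assume a constant optimality gap and that arms never understate their value. They conjectured that the optimal worst-case regret is of order $d\sqrt{KT}$.

The obstacle is threats. Noise lets the arms steal some selections undetected. They can hold this ability in reserve and aim it at whichever arm deviates, so a single threat disciplines all $K$ arms.

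Collina et al. (2025), studying misaligned AI providers, give two conditions under which every equilibrium is good for a user. First, her utility is a non-negative combination of the providers' utilities. Second, each provider has a deviation that leads to *the same* good outcome. Adding the equilibrium inequalities then bounds her utility from below. Strategic arms satisfy neither condition. Their selections sum to $T$ whatever the reward, and what follows a deviation depends on who deviated. We show that a learner can create both conditions.

### 1.1 Our Model and Results

The conjecture has two readings. In the formal definitions of Kleine Buening et al., nature chooses a context sequence, and an equilibrium must withstand every deviation, including deviations tailored to that sequence. Their motivation, however, is that contexts are private, which suggests that arms should be uncertain about one another. They seek guarantees that hold whatever the arms observe about past play. We decide the conjecture under both readings.

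1. In Section 3 we give a version of exponential weights in which deviations are anonymous. If arms do not see one another's reports, every equilibrium has regret $O(\sqrt{KT\log(T|\Pi|)})$ against any class $\Pi$ of policies that all arms can compute. No gap or restriction on lying is needed. For a fixed context sequence this gives $\tilde O(\sqrt{KT})$ under any form of monitoring, which **proves the conjectured bound under the first reading**. If arms see all current contexts but nobody knows the reward parameter, it gives $\tilde O(\sqrt{dKT})$.

2. In Section 4 we turn to random private contexts without under-reporting. We insure each arm against the others' lies, so that all truthful deviations are worth as much as one common outcome. Every equilibrium then has regret $\tilde O(K^{3/2}\sqrt T)$ under a constant gap, and $\tilde O((KT)^{3/4})$ without one.

3. In Section 5 we prove an $\tilde\Omega(\min\{K\sqrt T,T\})$ lower bound in the setting of Section 4, for all mechanisms with finite report sets. This **refutes the conjecture under the second reading**. We do not determine the optimal exponent of $K$ there. It lies between $1$ and $3/2$.

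### 1.2 Related Work

**Strategic Arms.** Braverman et al. (2019) introduced bandits with strategic arms and showed that arms which can withhold rewards may collude against no-regret learners. The closest work to ours is Kleine Buening et al. (2024), whose elimination test we reuse in Section 4. They also give an example in which an arm that can under-report a private context manipulates without detection. Verma et al. (2025) obtain regret $\tilde O(Cd\sqrt T+\sqrt{KT})$ under over-reporting and a validity condition on confidence bounds. Their coverage parameter $C$ can be of order $\sqrt T$, in which case the bound is linear. Li and Zhong (2026) study best-arm identification with misreported features.

**Guarantees in All Equilibria.** Lemma 1 is the argument of Collina et al. (2025), and is related to smoothness (Roughgarden, 2015). Securing efficiency by guaranteeing each truthful agent its payoff is the approach of Csóka et al. (2024) and Csóka (2025). Implementation theory (Maskin, 1999; Abreu and Matsushima, 1992) exploits agents' common knowledge of the state. Theorem 1 also covers approximate equilibria, private side information, and rewards that nobody knows. That hard-to-detect deviations undermine punishment is the theme of anti-folk theorems (Green, 1980; Pai et al., 2016). Our lower bound uses an end-of-game threat in the spirit of Benoît and Krishna (1987).

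**Aggregating Advice.** The mechanism of Section 3 builds on EXP4 (Auer et al., 2002) and geometric resampling (Neu and Bartók, 2013). Treating weights as wealth that can be split among accounts comes from wagering mechanisms (Lambert et al., 2008), which Freeman et al. (2020) brought to online learning. We use this property to hide the identity of a deviator.

## 2 Preliminaries

This section defines the game and isolates the argument behind both upper bounds.

### 2.1 Players and Information Structure

There are $K\ge2$ arms and $T\ge K$ rounds. An *environment* is a distribution over values $\mu_{t,i}\in[0,1]$, signals $s_{t,i}$ and rewards $r_{t,i}\in[0,1]$, all drawn before play. Given the values and signals, the rewards are independent with means $\mu_{t,i}$. The environment is *linear* if $\mu_{t,i}=\langle\theta^*,x^*_{t,i}\rangle$ for vectors in the unit ball of $\mathbb R^d$, where $s_{t,i}$ includes the context $x^*_{t,i}$. It is *fixed* if the values and signals are deterministic.

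### 2.2 The Game

The learner commits to a mechanism. In round $t$:

1. Each arm $i$ sees $s_{t,i}$, and the arms simultaneously send reports to the learner.
2. The learner selects an arm $a_t$ and receives $r_{t,a_t}$, or passes and receives $0$.
3. All arms see the selection and the reward. The learner may also announce an integer.

Reports are *public* if all arms see them at the end of the round, and *sealed* otherwise. Under a strategy profile $\sigma$, the utility $U_i(\sigma)$ of arm $i$ is its expected number of selections. The learner's *regret* is $\mathbb E\sum_t\max_i\mu_{t,i}$ minus its expected total reward.

**Definition 1 (Equilibrium).** A profile is an *$\eta$-equilibrium* if no arm can gain more than $\eta$ by changing its own strategy. A Nash equilibrium is a $0$-equilibrium.

**Definition 2 (No Under-Reporting).** The game has *no under-reporting* if each arm's signal determines its current value, each report carries a claim $v_{t,i}\in[0,1]$, and the permitted reports are those with $v_{t,i}\ge\mu_{t,i}$.

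When $\theta^*$ is known, a reported context $x$ carries the claim $\min\{1,\langle\theta^*,x\rangle\}$, and Definition 2 is Assumption 1 of Kleine Buening et al. We impose it only in Sections 4 and 5.

### 2.3 Market Alignment and Common Deviations

**Lemma 1 (after Collina et al., 2025).** Suppose an objective $\Phi$ satisfies $\Phi(\sigma)\ge w\sum_iU_i(\sigma)+c$ for all $\sigma$, where $w>0$. Let $\sigma$ be an $\eta$-equilibrium from which each arm $i$ has a deviation worth at least $u_i-\delta$. Then
$$\Phi(\sigma)\ge w\sum_iu_i+c-wK(\eta+\delta).$$

*Proof.* The equilibrium condition gives $U_i(\sigma)\ge u_i-\delta-\eta$. Sum over $i$. ∎

The lemma is useful when $u_1,\dots,u_K$ are the payoffs of a single good outcome. The next two sections arrange this in different ways.

## 3 Anonymous Deviations Achieve the Conjectured Rate

We first describe a mechanism under which the arms' total utility is an increasing affine function of the learner's reward. We then show that an arm can introduce good advice without revealing who did so.

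**Definition 3 (Shared Policy).** A policy $\pi=(\pi_1,\dots,\pi_T)$ is a random sequence of arms. It is *shared* if every arm can compute $\pi_t$ from its own signals up to round $t$.

Fix a finite class $\Pi$ of shared policies. The learner needs to know only its size.

### 3.1 The Pooled Weights Mechanism

Set
$$L=\ln\big((K+1)^2T^2|\Pi|\big),\qquad \lambda=\sqrt{L/(KT)},\qquad S=\lceil\sqrt{KT}\rceil,\qquad N=T-S.$$
We assume $N\ge1$, since Theorem 1 is otherwise trivial. Each arm has an account with initial weight $W_{1,i}=1$. In each round $t\le N$:

1. Arm $i$ reports a distribution $q_{t,i}$ over the arms.
2. The learner draws $a_t$ from $p_t=\sum_iW_{t,i}q_{t,i}\big/\sum_iW_{t,i}$.
3. It privately draws further samples from $p_t$ until $a_t$ reappears, and lets $G_t$ be their number. With probability $r_{t,a_t}$ it resets $G_t$ to $0$. It announces $G_t$.
4. It updates every account by
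$$W_{t+1,i}=W_{t,i}-(1-e^{-\lambda G_t})\,W_{t,i}\,q_{t,i}(a_t).\tag{1}$$

Let $R$ be the total reward of these $N$ rounds. In each of the last $S$ rounds, the learner selects a uniformly random arm with probability $R/N$ and otherwise passes. Hence $\sum_iU_i=N+(S/N)\,\mathbb E R$, or equivalently
$$\mathbb E R=\frac NS\sum_iU_i-\frac{N^2}{S}.\tag{2}$$
This is market alignment with no error.

### 3.2 The Common Deviation

Fix a profile $\sigma$ and let $\rho=1/((K+1)T^2)$. In the *reference process*, the arms follow $\sigma$, but the mechanism keeps one extra account for each $\pi\in\Pi$. That account starts with weight $\rho/|\Pi|$, reports the point mass $e_{\pi_t}$, and is updated by (1). We write $\mathbb E^\circ$ for expectation in this process. It exists only in the analysis.

**Lemma 2 (The Reference Process Has Low Regret).**
$$\mathbb E^\circ R\ge\mathbb E\max_{\pi\in\Pi}\sum_{t\le N}r_{t,\pi_t}-2\sqrt{KTL}.$$

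*Proof.* Condition on the environment's draw and the arms' private randomness. Fix $\pi$ and write $\ell_{t,a}=1-r_{t,a}$. In round $t$ the total weight is multiplied by
$$1-(1-e^{-\lambda G_t})\,p_t(a_t)\le\exp\!\big(-\lambda p_t(a_t)G_t+\tfrac12\lambda^2p_t(a_t)G_t^2\big),$$
while the weight of $\pi$ is multiplied by $\exp(-\lambda G_t\mathbf 1\{a_t=\pi_t\})$.

Given the past and $a_t=a$, the variable $G_t$ has mean $\ell_{t,a}/p_t(a)$ and second moment at most $2/p_t(a)^2$. Given the past alone, it follows that
$$\mathbb E^\circ[p_t(a_t)G_t]=\langle p_t,\ell_t\rangle,\qquad \mathbb E^\circ[p_t(a_t)G_t^2]\le2K,\qquad \mathbb E^\circ[G_t\mathbf 1\{a_t=\pi_t\}]=\ell_{t,\pi_t}.$$

The account of $\pi$ starts with at least an $e^{-L}$ share of the total weight and never exceeds the total. Taking logarithms and expectations,
$$\mathbb E^\circ\sum_{t\le N}\langle p_t,\ell_t\rangle-\sum_{t\le N}\ell_{t,\pi_t}\le\frac L\lambda+\lambda KT=2\sqrt{KTL}.$$
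Choose the best $\pi$ for each draw and average. ∎

**Lemma 3 (Every Arm Can Induce the Reference Process).** Suppose reports are sealed, and let $u_i$ be arm $i$'s utility in the reference process. Each arm $i$ has a deviation from $\sigma$ worth at least $u_i-1$.

*Proof.* Arm $i$ simulates $\sigma_i$ on the signals and public history that it sees. This yields reports $q_{t,i}$ and, through (1), weights $W_{t,i}$. It also computes the weights $V_{t,\pi}$ of the extra accounts, which it can do because the policies are shared. It then reports
$$\frac{(1-\rho)W_{t,i}\,q_{t,i}+\sum_\pi V_{t,\pi}\,e_{\pi_t}}{(1-\rho)W_{t,i}+\sum_\pi V_{t,\pi}}.$$
The denominator equals $1$ at $t=1$. Since (1) is linear in the pair $(W,Wq)$, induction shows that the denominator is the arm's actual weight in every round.

Condition on the environment's draw and the arms' private randomness. As reports are sealed, all reports and weights are now functions of the transcript $(a_s,G_s)_{s<t}$. At any given transcript, let $p'_t$ be the learner's distribution under the deviation and $p_t^\circ$ its distribution in the reference process. The two differ only by the missing weight $\rho W_{t,i}$. Thus $p_t^\circ=(1-\gamma)p_t'+\gamma q_{t,i}$ for some $\gamma\le\rho$.

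Couple the learner's samples in the two processes as independent pairs, each disagreeing with probability at most $\rho$. Use the same reset coin in both. The number of samples that the reference process uses in round $t$ is a stopping time with mean
$$1+\sum_{a:\,p^\circ_t(a)>0}p_t^\circ(a)\cdot\frac1{p_t^\circ(a)}\le K+1.$$
By Wald's identity, the two values of $(a_t,G_t)$ differ with probability at most $(K+1)\rho$. The full transcripts therefore differ with probability at most $(K+1)\rho T=1/T$. Equal transcripts give arm $i$ the same expected number of selections, and that number lies in $[0,T]$. ∎

The other arms may notice that someone has deviated and react in any way they like. Their reaction is already part of the reference process, which does not depend on $i$.

### 3.3 Every Equilibrium Has Low Regret

**Theorem 1.** With sealed reports, in every $\eta$-equilibrium of the Pooled Weights Mechanism, the learner's expected reward is at least
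$$\mathbb E\max_{\pi\in\Pi}\sum_{t\le T}r_{t,\pi_t}-\big(2\sqrt L+\eta+3\big)\sqrt{KT}.$$

*Proof.* Identity (2) also holds in the reference process, with $u_i$ in place of $U_i$. Apply Lemma 1 with $\Phi=\mathbb ER$, $w=N/S$ and the deviations of Lemma 3. Since $KN/S\le\sqrt{KT}$,
$$\mathbb E R\ge\mathbb E^\circ R-(\eta+1)\sqrt{KT}.$$
Now use Lemma 2. The last $S$ rounds cost at most $S\le2\sqrt{KT}$. ∎

**Corollary 1.** With sealed reports, the regret in every Nash equilibrium is:

- (a) $O(\sqrt{KT\log T})$ if some shared policy always selects an optimal arm, as in every fixed environment;
- (b) $O(\sqrt{dKT\log T})$ in a linear environment where every arm sees all current contexts, even if $\theta^*$ is random and observed by nobody.

*Proof.* By Jensen's inequality, the benchmark in Theorem 1 is at least $\mathbb E\max_\pi\sum_t\mu_{t,\pi_t}$. For (a), take $|\Pi|=1$. For (b), take the greedy policies of a $1/T$-net of the unit ball with at most $(3T)^d$ points. The point nearest $\theta^*$ loses at most $2/T$ per round. ∎

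*Remark 1 (The original protocol).* For fixed environments, part (a) needs neither sealed reports nor announcements. Let each arm's first report list $q_{t,i}$ for each of the countably many transcripts. The learner ignores later reports and computes $G_t$ privately. The deviation in Lemma 3 is again such a list, so the proof is unchanged whatever the arms observe later.

A list can be encoded measurably in the fractional part of the norm of a reported context. The arm remains free to report a large multiple of $\theta^*$, so the bound holds with or without Definition 2. Finally, Theorem 1 uses only that rewards are bounded. Sub-Gaussian rewards can be truncated at $O(\sqrt{\log T})$ and rescaled, at the cost of that factor. This proves the conjectured bound under the first reading.

*Remark 2 (Tightness).* Auer et al. (2002, Theorem 5.1) give a distribution over rewards on which every bandit algorithm has regret at least $\frac1{20}\min\{\sqrt{Kn},n\}$ in $n$ rounds. Concatenate $M\le T/K$ independent copies and give the arms no signals. Any mechanism, together with any profile, is then a bandit algorithm. It loses $\Omega(\sqrt{KTM})$ against the $K^M$ policies that are constant on each copy. So Theorem 1 is optimal up to logarithmic factors. We do not claim this for the special cases in Corollary 1.

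*Remark 3 (Existence).* If the environment has finite support, the pure strategies form a countable product of simplices, on which utilities are continuous. A Nash equilibrium then exists by Glicksberg's (1952) theorem.

## 4 Insurance Gives Robust Guarantees with Private Contexts

With private contexts, no single arm can steer the learner to a good outcome. We instead guarantee each truthful arm its *payoff* from that outcome, whatever the others do. Throughout this section there is no under-reporting, and reports may be public or sealed.

### 4.1 The Mutual Insurance Mechanism

Given $\beta\ge1$, set
$$L=4\ln T,\quad B=\sqrt{T/K},\quad\Gamma=\sqrt{KTL},\quad D=11\beta\Gamma,\quad\alpha=\beta K\Gamma/T,\quad S=\lceil24\beta K\Gamma\rceil,$$
and $N=T-S$. We assume $N\ge1$, since Theorem 2 is otherwise trivial. Then $\alpha\le1$, $\beta K\le T/24$ and $T\ge48$.

All arms start *active*. In each round $t\le N$, the learner selects an active arm $i$ with probability $p_t(i)\propto e^{\beta v_{t,i}}$, and passes if none is active. Let $n_i$ count the selections of $i$ in these rounds. Summing over those selections, define
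$$X_i=\sum(v_{t,i}-r_{t,i}),\qquad Z_i=\sum(v_{t,i}-\mu_{t,i})\ge0,\qquad Z=\sum_iZ_i.$$
The learner sees $X_i$, and $\mathbb EX_i=\mathbb EZ_i$. It deactivates arm $i$ as soon as $X_i>\sqrt{Ln_i}+B$. After round $N$ it computes the bonus
$$b_i=D+\alpha n_i+2\beta\Big(\sum_{j\ne i}X_j-KX_i\Big)$$
and clips it to $\bar b_i\in[0,2(D+\alpha n_i)]$. In each of the last $S$ rounds it selects $i$ with probability $\bar b_i/S$ and otherwise passes. This is feasible because $\sum_i\bar b_i\le2KD+2\alpha T\le S$.

Thus an overstatement is paid out to every other arm, and its author is charged more than the total paid.

### 4.2 Equilibrium Analysis

The common outcome is quantal response to the true values, $p_t^*(i)\propto e^{\beta\mu_{t,i}}$ over all arms. Let $Q_\beta$ be its regret over $T$ rounds, and put
$$u_i=D+(1+\alpha)\,\mathbb E\sum_{t\le N}p^*_t(i).$$
These quantities do not depend on the arms' strategies. Also let $z_t=\sum_jp_t(j)(v_{t,j}-\mu_{t,j})$, so that $\mathbb E\sum_{t\le N}z_t=\mathbb EZ$.

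**Lemma 4 (Stability).** Every active arm $i$ satisfies $p_t(i)\ge(1-\beta z_t)\,p_t^*(i)$.

*Proof.* With sums taken over active arms,
$$p_t(i)\ge\frac{e^{\beta\mu_{t,i}}}{\sum_je^{\beta\mu_{t,j}}}\cdot\frac{\sum_je^{\beta\mu_{t,j}}}{\sum_je^{\beta v_{t,j}}}\ge p_t^*(i)\sum_jp_t(j)\,e^{-\beta(v_{t,j}-\mu_{t,j})}.$$
Apply $e^{-x}\ge1-x$. ∎

**Lemma 5 (Alignment and Insurance).** Under every profile,
$$\sum_iU_i\le\sum_iu_i-2\beta\,\mathbb EZ+\tfrac12KT^{-4}.$$
An arm $i$ that always claims its true value has $U_i\ge u_i-\frac12T^{-4}$, whatever the others do.

*Proof.* Let $\mathcal E$ be the event that $|X_i-Z_i|\le\sqrt{Ln_i}$ for all arms at all times. Apply the Azuma–Hoeffding inequality to each arm and each number of selections. This gives $\Pr(\mathcal E^c)\le2KTe^{-2L}\le2T^{-6}$.

On $\mathcal E$ we have $X_i\ge-\sqrt{Ln_i}$, and the deactivation rule gives $X_i\le\sqrt{Ln_i}+2B$. Using $KB\le\Gamma$, Cauchy–Schwarz, and $\sqrt{n_i}\le(B+n_i/B)/2$, we obtain
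$$\sum_j|X_j|\le3\Gamma,\qquad K|X_i|\le\frac52\Gamma+\frac{K\Gamma}{2T}n_i.$$
So on $\mathcal E$ the last term of $b_i$ is at most $D+\alpha n_i$ in absolute value, and clipping has no effect. Off $\mathcal E$, clipping changes $b_i$ by at most $2\beta KT\le T^2/12$. Hence $U_i$ is within $T^{-4}/6$ of
$$D+(1+\alpha)\,\mathbb En_i+2\beta\Big(\sum_{j\ne i}\mathbb EZ_j-K\,\mathbb EZ_i\Big).\tag{3}$$
Summing (3) over $i$ and using $\sum_in_i\le N$ proves the first claim.

A truthful arm has $Z_i=0$ and stays active on $\mathcal E$. By Lemma 4,
$$\mathbb En_i\ge\mathbb E\sum_{t\le N}p_t^*(i)-\beta\,\mathbb EZ-2T^{-5}.$$
In (3), the payout $2\beta\,\mathbb EZ$ covers the loss $(1+\alpha)\beta\,\mathbb EZ$. The remaining error is at most $4T^{-5}+T^{-4}/6\le T^{-4}/2$. ∎

**Theorem 2.** Every $\eta$-equilibrium of the Mutual Insurance Mechanism has regret at most
$$Q_\beta+\big(48\beta\sqrt{\ln T}+\eta\big)K^{3/2}\sqrt T+3.$$

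*Proof.* Apply Lemma 1 with $\Phi=-2\beta\,\mathbb EZ$, $w=1$ and the truthful deviations. By Lemma 5,
$$2\beta\,\mathbb EZ\le K(\eta+T^{-4}).$$
An arm deactivated on $\mathcal E$ has $Z_i>B$. So the probability of any deactivation is at most $\mathbb EZ/B+2T^{-6}$. While all arms are active, Lemma 4 shows that round $t$ earns at most $\beta z_t$ less than $p_t^*$ does. The regret is therefore at most
$$Q_\beta+S+\beta\,\mathbb EZ+\sqrt{KT}\,\mathbb EZ+2T^{-5}.$$
Substituting the values of $S$ and the bound on $\mathbb EZ$ gives the claim. ∎

**Corollary 2.** If every suboptimal arm is at least $\Delta$ below the best in each round, a suitable $\beta$ gives regret $\tilde O(K^{3/2}\sqrt T/\Delta)$ in every Nash equilibrium. With no gap assumption, a suitable $\beta$ gives $\tilde O((KT)^{3/4})$.

*Proof.* In the first case take $\beta=\ln(KT)/\Delta$, so that $Q_\beta\le KTe^{-\beta\Delta}=1$. In the second, quantal response loses at most $(\ln K)/\beta$ per round (Collina et al., 2025, Lemma 1). Take $\beta=\max\{1,T^{1/4}K^{-3/4}\}$. ∎

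*Remark 4.* By Lemma 5, truthful reporting is a $KT^{-4}$-equilibrium, so Theorem 2 is never vacuous. The mechanism also works with finitely many reports. Restricting claims to multiples of $T^{-6}$ costs an arm that rounds up at most $T^{-4}$ more.

## 5 Holding Arms Hostage: The Conjecture Fails with Private Contexts

Insurance is more expensive than anonymity. We now show that a polynomial loss in $K$ is unavoidable. We consider mechanisms whose report set is finite, of any size, and includes a report with claim $1$. Without a regularity condition of this kind, a mechanism could satisfy any guarantee by having no equilibria.

**Theorem 3.** There is a constant $c>0$ such that, for all $K\ge2$ and $T\ge\max\{48K,\,2\cdot10^5\}$, there is a linear environment with these properties:

- $d=2$, the parameter $\theta^*$ is known, and rewards are Bernoulli;
- each round has a unique optimal arm, with gap at least $1/4$;
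- each arm's signal consists of its own current context and all past contexts.

In this environment, with public reports and no under-reporting, every mechanism with a finite report set has a Nash equilibrium with regret at least $c\min\{K\sqrt{T/\ln T},\,T\}$.

The idea is to give each of $K-1$ arms a *niche*: about $\sqrt{T/\ln T}$ late rounds in which it is optimal. The others can steal any one niche almost undetectably. We use this threat to force each arm in turn to overstate its value. We define the environment, construct the play, and then verify that the threat enforces it.

### 5.1 The Environment

Call arms $1,\dots,k$ *small*, where $k=K-1$, and call arm $K$ *large*. Set
$$m=\Big\lfloor\min\Big\{\frac1{100}\sqrt{\frac T{\ln T}},\ \frac T{48K}\Big\}\Big\rfloor\ge1,\qquad\xi=\frac1{4m},\qquad T'=T-km,\qquad p=\frac{12m}{T'}.$$
Then $T'\ge T/2$ and $kp\le1/2$. Every small arm starts with a niche.

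**Blocks.** The first $km$ rounds form $k$ blocks of length $m$. In block $i$, the large arm has value $1/2$ and small arms other than $i$ have value $0$. In each round of the block, arm $i$ privately sees a fresh uniform seed and a fresh type:

| Type | Value | Probability with a niche | Probability without one |
|---|---|---|---|
| $\mathsf H$ | $3/4$ | $1/2$ | $1/2$ |
| $\mathsf L$ | $1/4$ | $1/2-\xi$ | $1/2$ |
| $\mathsf E$ | $1/4$ | $\xi$ | $0$ |

An arm that draws $\mathsf E$ loses its niche permanently.

**Final stage.** Each of the last $T'$ rounds has a fresh state. For each arm $i$ that still has a niche, the state is $i$ with probability $p$. Otherwise it is $0$.

- In state $0$, the large arm has value $3/4$ and every small arm has value $1/2$.
- In state $i$, arm $i$ has value $1/2$ and every other arm has value $1/4$.

An arm's type is the state, except that arm $i$ sees state $i$ as state $0$.

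Take $\theta^*=(1,0)$. The first coordinate of a context is the value. The second, in $[0,1/2]$, encodes the type and seed. Types and seeds therefore become public one round later.

Arm $i$ suffers an *error* in a round if it is selected but not optimal, or optimal but not selected. A round without an optimal selection costs at least $1/4$ and contains at most two errors. So the regret is at least $1/8$ of the expected total number of errors.

### 5.2 Constructing the Play

Fix a mechanism. A *position* $s$ consists of the learner's record of reports, selections, rewards and announcements, together with the set of arms that have a niche. We describe the mechanism by the conditional law of its next move given its record, chosen arbitrarily at impossible records.

By backward induction, we assign to each position a rule that maps current types and seeds to distributions over permitted reports. Let $V_i(s)$ and $J_i(s)$ be arm $i$'s expected numbers of selections and errors from $s$ onward under these rules. The *stage game* at $s$ is the finite Bayesian game in which arm $i$ earns $\mathbf 1\{a_t=i\}+V_i(s')$, where $s'$ is the next position.

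In the final stage, and in block $i$ after arm $i$ has lost its niche, use any Bayes–Nash equilibrium of the stage game.

At the remaining positions, the seed of type $\mathsf L$ may *bind* it to a particular report. An arm that is not bound is *free*. Define the error targets
$$j_0=0,\qquad j_u=(1-\xi)\,j_{u-1}+\tfrac18.$$
Then $j_u\le m/8$ for $u\le m$. Since $(1-\xi)^m\ge3/4$, we also have $j_m\ge3m/32$.

**Lemma 6 (Forcing Errors).** The rules can be chosen so that the following hold at every position $s$ in block $i$ at which arm $i$ has its niche and $u$ rounds of the block remain.

- (a) All free types of all arms best respond in the stage game.
- (b) $J_i(s)\ge j_u$.
- (c) If binding has positive probability, type $\mathsf E$ expects at most $3m/2$ selections from this round onward. A bound type that complies expects at least $6m$, whichever report it is bound to.

*Proof.* Assume the rules at later positions have been chosen. Let $J^{\mathsf H}(x)$ be the expected number of errors of type $\mathsf H$ from this round onward if it sends report $x$. This is continuous in the other arms' mixed reports. Put
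$$\varphi(x)=\min\{1,\max\{0,\,2-2J^{\mathsf H}(x)/m\}\}.$$

Let $\sigma^{\mathsf H}$ be the mixed report of type $\mathsf H$, and let $\kappa\in[0,1]$. Bind type $\mathsf L$ to report $x$ with probability $\kappa\,\varphi(x)\,\sigma^{\mathsf H}(x)$. This is allowed, because a report permitted at value $3/4$ is permitted at value $1/4$. Let $J$ be the resulting value of $J_i(s)$.

Consider the correspondence that assigns best responses to all free types and assigns to $\kappa$ the maximizers of $\kappa'(j_u-J)$ over $\kappa'\in[0,1]$. Its domain is compact and convex. It has a closed graph and non-empty convex values. Take a fixed point, which exists by Kakutani's theorem. This gives (a).

For (b), suppose $J<j_u$. Then $\kappa=1$. Type $\mathsf H$ has probability $1/2$, so $\sum_x\sigma^{\mathsf H}(x)J^{\mathsf H}(x)\le2J<m/4$. By Markov's inequality, $\sum_x\varphi(x)\sigma^{\mathsf H}(x)\ge1/2$.

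Let $y_x$ be the probability that arm $i$ is selected after reporting $x$. It does not depend on the arm's type, which nobody else has seen yet. The probability of an error in this round is therefore at least
$$\sum_x\varphi(x)\sigma^{\mathsf H}(x)\Big(\tfrac12(1-y_x)+\tfrac14y_x\Big)\ge\tfrac18.$$
With probability $1-\xi$ the arm keeps its niche, and by induction it then expects at least $j_{u-1}$ later errors. So $J\ge j_u$, a contradiction.

For (c), binding requires $\kappa>0$ and hence $J\le j_u$. If $J^{\mathsf E}$ is the expected number of errors of type $\mathsf E$, then
$$\xi J^{\mathsf E}+(1-\xi)\,j_{u-1}\le j_u,$$
so $J^{\mathsf E}\le m/2$. An arm without a niche is optimal in at most $m$ remaining rounds. Type $\mathsf E$ thus expects at most $3m/2$ selections.

A type bound to $x$ has $J^{\mathsf H}(x)<m$. Given $x$, the laws of the next position under $\mathsf L$ and $\mathsf H$ differ only through one Bernoulli reward, so their likelihood ratio is at most $3$. The bound type therefore expects at most $3m$ later errors. It keeps its niche with probability at least $3/4$, so it expects at least $\frac34pT'=9m$ later optimal rounds. Hence it expects at least $6m$ selections. ∎

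### 5.3 The Threat

The arms follow these rules until a bound arm $i$ sends a report other than the prescribed one. Everyone can detect this before the next round's reports. From then on, the other arms act as if arm $i$ had drawn $\mathsf E$ in that round. They use the rules for positions in which $i$ has no niche, and they treat state $i$ as state $0$. Their reports remain permitted, since their values in state $i$ are lower than in state $0$.

**Lemma 7 (Disobedience Does Not Pay).** A bound arm that disobeys expects at most $11m/2$ selections from that round onward, however it continues.

*Proof.* Call the position and state that the others act on the *pretended* ones. Arm $i$ faces a Markov decision problem. Its state consists of the pretended position, the arm's current type, and a flag recording whether it really has a niche. We may take the arm's strategy to depend only on these. Let $Q$ be the law of the resulting sequence of pretended positions, pretended states, types of arm $i$, and flags.

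An arm that really drew $\mathsf E$ can imitate this strategy. It sends the same first report. It keeps a fictitious flag, which it turns off with probability $2\xi$ in each later round of its block in which its value is $1/4$. Let $P$ be the law of the corresponding sequence, with fictitious types and flags.

An arm without a niche is never bound, so by backward induction its prescribed play is optimal. Writing $n$ for arm $i$'s number of selections from the current round onward, Lemma 6(c) gives $\mathbb E_P\,n\le3m/2$.

The transition probabilities of $P$ and $Q$ agree, except for rewards in final-stage rounds with pretended state $0$ and the flag on. In such a round, the selected arm's mean under $P$ is $1/2$ or $3/4$. Under $Q$ the true state is $i$ with conditional probability at most $2p$, independently of the reports and the selection. Values in states $0$ and $i$ differ by at most $1/2$, so the two means differ by at most $p$.

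Hence $dQ/dP=\prod_t(1+Y_t)$, a product over the final stage with $|Y_t|\le4p$. Conditionally on the past, $\mathbb E_QY_t=\mathbb E_PY_t^2\le16p^2$. Our choice of $m$ gives
$$p^2T'\le\frac{288m^2}T\le\frac{0.0288}{\ln T},$$
and in particular $16p^2T'\le0.09$. By the Azuma–Hoeffding inequality,
$$Q\Big(\frac{dQ}{dP}>3\Big)\le Q\Big(\sum_tY_t>16p^2T'+1\Big)\le\exp\Big(-\frac1{32p^2T'}\Big)\le\frac1T.$$
Since $0\le n\le T$, we conclude that $\mathbb E_Q\,n\le3\,\mathbb E_P\,n+1\le11m/2$. ∎

*Proof of Theorem 3.* Fix an arm $i$ and let the others follow the profile above. We show by backward induction that its optimal value is $V_i(s)$ at every position $s$ reached without disobedience. When the arm is free, its prescribed report is a best response in the stage game. When it is bound, compliance is worth at least $6m$ by Lemma 6, and disobedience at most $11m/2$ by Lemma 7. The profile is therefore an exact Nash equilibrium.

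Each small arm has its niche at the start of its own block. By Lemma 6(b), it expects at least $j_m\ge3m/32$ errors. The regret is thus at least $3(K-1)m/256$, which has the stated order. ∎

For $K=\lceil\sqrt T\rceil$, the conjectured bound is $\tilde O(T^{3/4})$, while Theorem 3 gives $\Omega(T/\sqrt{\log T})$.

## 6 Discussion and Conclusion

In this model market alignment is cheap to create: the learner only has to tie a small reserve of selections to its own reward. The harder requirement is a common outcome for all deviations. When useful information is shared and reports are sealed, the learner can arrange this at logarithmic cost. When information is private and arms can monitor one another, the regret can be forced up by a factor of nearly $\sqrt K$.

Three questions remain open. The first is the exact exponent of $K$ with private contexts, which we place between $1$ and $3/2$. The second is whether $\tilde O(\sqrt{KT})$ is achievable with random private contexts and *sealed* reports. Theorem 2 applies there, but Theorem 3 does not. The third concerns credibility. Our lower bound uses threats that Nash equilibrium permits but that the punishers may not wish to carry out, so better rates may be possible for sequential equilibria.
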